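# A Short Proof of the Early Stopping Bounds in Gradient Descent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Yao, Rosasco, and Caponnetto on early stopped gradient descent in reproducing kernel Hilbert spaces (RKHSs). The hypotheses, stopping rule, rates, and constants are those of the original. Both parts of the theorem follow from one bound on the sample error, obtained by expanding a square and concentrating one random vector. No concentration of operators is needed, and the only tail inequality used is proved in full.

*Key words and phrases:* Gradient descent method, Early stopping, Landweber iteration, Reproducing kernel Hilbert space.

## 1. Introduction

In this paper we revisit the approximation of a regression function by gradient descent on the empirical square loss. Yao, Rosasco, and Caponnetto (2007), cited below as YRC, proved that a suitable stopping rule gives polynomial convergence rates, in mean square and in the RKHS norm. They compare the *sample iteration*, which is computed from the data, with a deterministic *population iteration*. The distance from the population iteration to the target, or *approximation error*, is a classical computation. The difficulty lies in the distance between the two iterations, or *sample error*.

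YRC measure the discrepancy between the empirical and the true gradient at the sample iterate. That point depends on the data, so the discrepancy has to be controlled through random operators. We measure it at the population iterate, where it is an average of independent vectors. Their variance depends on the mean square of the iterates, which stays bounded on average even when their RKHS norm grows. One elementary inequality for a gradient step gives this variance bound, the stability of the iteration, and the size of the iterates. The resulting estimate in the RKHS norm is strong enough that the mean square sample error needs no analysis of its own.

Section 2 states the theorem and deduces it from bounds on the two errors. Section 3 discusses earlier work and the origin of the ideas. Section 4 contains the inequality for a gradient step, Section 5 proves the two bounds, and Section 6 concludes. Beyond elementary probability, the only outside result used is the spectral theorem for compact self-adjoint operators.

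## 2. Main Results

### 2.1. Definitions and Notations

Let $X\subseteq\mathbb R^n$ be closed, and let $\mathbf z=(x_i,y_i)_{i=1}^m$ be an i.i.d. sample from a probability measure $\rho$ on $X\times\mathbb R$. For a scalar or vector valued function $\xi(x,y)$, write

$$P\xi=\int\xi\,d\rho,\qquad P_{\mathbf z}\xi=\frac1m\sum_{i=1}^m\xi(x_i,y_i).$$

Denote by $\rho_X$ the marginal on $X$, by $\|\cdot\|_\rho$ the norm of $\mathscr L^2_{\rho_X}$, and by $f_\rho(x)=\mathbb E[y\mid x]$ the regression function.

Let $K$ be a continuous, symmetric, positive semidefinite kernel on $X$, and put $K_x=K(x,\cdot)$. Its RKHS $\mathscr H_K$ is a separable Hilbert space, with norm $\|\cdot\|_K$, in which $f(x)=\langle f,K_x\rangle_K$. As in YRC, the following is assumed throughout.

**Finiteness Assumption.** $\kappa:=\max(\sup_x\sqrt{K(x,x)},1)<\infty$, and $|y|\le M$ almost surely.

In particular $\|K_x\|_K\le\kappa$, and

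$$\|f\|_\rho\le\sup_x|f(x)|\le\kappa\|f\|_K\qquad(f\in\mathscr H_K).\tag{1}$$

The integral operator $L_Kh=P[h(x)K_x]$ maps $\mathscr L^2_{\rho_X}$ boundedly into $\mathscr H_K$. As an operator on $\mathscr L^2_{\rho_X}$ it is compact and positive, with norm at most $\kappa^2$, so its powers $L_K^r$ are defined for $r>0$.

### 2.2. Gradient Descent Algorithms

Fix $\theta\in[0,1)$, and define the step sizes and their sums by

$$\gamma_k=\frac1{\kappa^2(k+1)^\theta},\qquad s_t=\sum_{k=0}^{t-1}\gamma_k.$$

The sample iteration and the population iteration start from $f_0^{\mathbf z}=f_0=0$ and are given by

$$f^{\mathbf z}_{k+1}=f^{\mathbf z}_k+\gamma_kP_{\mathbf z}[(y-f^{\mathbf z}_k(x))K_x],\tag{2}$$

$$f_{k+1}=f_k+\gamma_kP[(y-f_k(x))K_x]=f_k+\gamma_kL_K(f_\rho-f_k).\tag{3}$$

### 2.3. Early Stopping and Probabilistic Upper Bounds

**Main Theorem** (YRC). *Suppose that $f_\rho=L_K^rg$ with $r>0$ and $\|g\|_\rho\le R$. Let $m\ge1$, $\delta\in(0,1)$, and*

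$$t^*=\big\lceil m^{1/[(2r+2)(1-\theta)]}\big\rceil.$$

*Then, with probability at least $1-\delta$, both of the following hold.*

(1) *We have $\|f^{\mathbf z}_{t^*}-f_\rho\|_\rho\le C\,m^{-r/(2r+2)}$, where*

$$C=\frac{4(1+\sqrt2)M}{1-\theta}\log^{1/2}\frac2\delta+R\Big(\frac{2r\kappa^2}{e}\Big)^r.$$

(2) *If $r>\frac12$, then $f_\rho\in\mathscr H_K$ and $\|f^{\mathbf z}_{t^*}-f_\rho\|_K\le D\,m^{-(r-1/2)/(2r+2)}$, where*

$$D=\frac{4(1+\sqrt2)M}{\kappa(1-\theta)^{3/2}}\log^{1/2}\frac2\delta+R\Big(\frac{2(r-1/2)\kappa^2}{e}\Big)^{r-1/2}.$$

If $\rho_X$ does not have full support, several elements of $\mathscr H_K$ may agree with $f_\rho$ almost everywhere. As usual, part (2) refers to the one of least norm.

The theorem rests on the next two bounds, which are proved in Section 5. The first makes no regularity assumption on $f_\rho$.

**Theorem 2.1** (Sample Error). *For each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

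$$\|f_t^{\mathbf z}-f_t\|_K\le\frac{2\kappa Ms_t}{\sqrt m}\Big(1+2\log^{1/2}\frac1\delta\Big).$$

**Theorem 2.2** (Approximation Error). *Suppose that $f_\rho=L_K^rg$ with $r>0$ and $\|g\|_\rho\le R$. Then, for all $t\ge1$,*

$$\|f_t-f_\rho\|_\rho\le R\Big(\frac r{es_t}\Big)^r.$$

*If $r>\frac12$, then also $f_\rho\in\mathscr H_K$ and*

$$\|f_t-f_\rho\|_K\le R\Big(\frac{r-1/2}{es_t}\Big)^{r-1/2}.$$

**Proof of the Main Theorem.** Put $t=t^*$ and $N=m^{1/(2r+2)}\ge1$. Then $\sqrt m=N^{r+1}$ and $N\le t^{1-\theta}\le2N$. Since $t^{1-\theta}\le\sum_{k=1}^tk^{-\theta}\le t^{1-\theta}/(1-\theta)$,

$$N\le\kappa^2s_t\le\frac{2N}{1-\theta}.$$

By the Cauchy–Schwarz inequality,

$$1+2\log^{1/2}\frac1\delta\le\Big(\frac1{\log2}+4\Big)^{1/2}\log^{1/2}\frac2\delta\le(1+\sqrt2)\log^{1/2}\frac2\delta.$$

Theorem 2.1 therefore gives, with probability at least $1-\delta$,

$$\|f_t^{\mathbf z}-f_t\|_K\le\frac{4(1+\sqrt2)M}{\kappa(1-\theta)}\,N^{-r}\log^{1/2}\frac2\delta.\tag{4}$$

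For the first part, multiply (4) by $\kappa$ to bound $\|f_t^{\mathbf z}-f_t\|_\rho$, and add the bound $\|f_t-f_\rho\|_\rho\le R(r\kappa^2/e)^rN^{-r}$ from Theorem 2.2.

For the second part, use $N^{-r}\le(1-\theta)^{-1/2}N^{-(r-1/2)}$ in (4), and add the bound $\|f_t-f_\rho\|_K\le R((r-\frac12)\kappa^2/e)^{r-1/2}N^{-(r-1/2)}$. ∎

**Remark 2.3.** Theorem 2.1 is of order $s_t/\sqrt m$, whereas the bound of YRC in the same norm is of order $s_t^{3/2}/\sqrt m$. Theirs is stated for all $t$ at once, but the Main Theorem needs only one $t$. For $r>\frac12$, the computation above with $N=m^{1/(2r+1)}$ and $t=\lceil N^{1/(1-\theta)}\rceil$ gives the faster $\mathscr H_K$-rate $m^{-(r-1/2)/(2r+1)}$, known from Bauer, Pereverzev, and Rosasco (2007).

## 3. Discussions on Related Work

### 3.1. The Original Proof

YRC represent both iterations by polynomials of operators and derive five norm estimates (their Proposition 4.4) and five trace estimates (Proposition 5.2). They apply a quoted inequality of Pinelis twice, once to Hilbert–Schmidt operators and once to vectors, and then bound the sample error separately in each norm. Here this is replaced by Lemma 4.1 and one application of Lemma 5.1.

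Working with one event has a further small benefit. Their Proposition 5.5 intersects two events of probability at least $1-\delta$, which as written gives confidence $1-2\delta$. The present proof gives the stated $1-\delta$.

We keep their division into two errors. We also keep their argument for the approximation error, which is the standard one for Landweber iteration (Engl, Hanke, and Neubauer, 1996).

### 3.2. Perspectives on Penalized Least Squares

The model for Theorem 2.1 is the bound of Smale and Zhou (2007) for Tikhonov regularization. They apply a Bernstein-type inequality to $(y-f_\lambda(x))K_x$, where $f_\lambda$ is the population solution. They bound its variance through the risk, and use a deterministic norm bound when the sample is too small. We carry this plan over to gradient descent, with the whole population path in place of $f_\lambda$.

### 3.3. Later Analyses of Gradient Descent

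The closest argument for an iterative method is that of Rosasco and Villa (2015), who study an incremental algorithm with constant step size. They too measure the discrepancy at the population iterate, and they pass to the mean square norm by (1). They then split the discrepancy into operator and vector parts, and multiply the operator deviation by $\|f_k\|_K$. This gives the order $t/\sqrt m$ for $r>\frac12$, with a constant depending on $R$, but loses a factor $t^{1/2-r}$ for $r<\frac12$. Leaving the discrepancy whole avoids both the operators and the loss.

Amir, Livni, and Srebro (2022) also concentrate gradients along the population path. They assume a Lipschitz loss, so that gradients are bounded in advance.

Lin and Rosasco (2017) and Lin, Rudi, Rosasco, and Cevher (2020) obtain better exponents of $m$ than the Main Theorem, including for $r<\frac12$. Their longer proofs combine Bernstein bounds at population solutions with weighted comparisons of the empirical and true covariance operators. Their bounds carry higher powers of $\log(1/\delta)$ and different constants.

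The ingredients of our proof thus have precedents. Bounding iterates by expanding the square is also familiar (e.g., Ying and Zhou, 2017), as is the nonexpansiveness of a gradient step (e.g., Hardt, Recht, and Singer, 2016). The contribution of this paper is to draw every deterministic estimate for the sample error from one inequality, and to treat the path as one random vector. This covers all $r>0$, all $m$, and all $\delta$ with the original constants.

## 4. An Inequality for One Gradient Step

**Lemma 4.1.** *Let $Q$ be $P$ or $P_{\mathbf z}$, let $0\le\gamma\le\kappa^{-2}$, and let $v=v(x,y)$ be square integrable for $Q$. Then, for all $f\in\mathscr H_K$,*

$$\big\|f+\gamma Q[(v-f(x))K_x]\big\|_K^2\le\|f\|_K^2+\gamma Q[v^2-f(x)^2].$$

**Proof.** Put $u=v-f(x)$. We have $\langle f,Q[uK_x]\rangle_K=Q[uf(x)]$ and $\|Q[uK_x]\|_K^2\le\kappa^2Q[u^2]$. Since $\gamma\kappa^2\le1$, the left-hand side is at most $\|f\|_K^2+\gamma Q[2uf(x)+u^2]$. Finally, $2uf(x)+u^2=v^2-f(x)^2$. ∎

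Taking $v=0$ gives

$$\big\|f-\gamma_kP_{\mathbf z}[f(x)K_x]\big\|_K\le\|f\|_K.\tag{5}$$

Taking $v=y$ and summing along the iterations (2) and (3) gives, for all $t$,

$$\|f^{\mathbf z}_t\|_K^2\le M^2s_t,\qquad\|f_t\|_K^2+\sum_{k<t}\gamma_k\|f_k\|_\rho^2\le M^2s_t.\tag{6}$$

## 5. Bounds for Sample Error and Approximation Error

### 5.1. Concentration of a Random Vector

The next lemma is a standard form of Bernstein's inequality. For completeness we prove it, by the martingale method of Yurinskii (1974).

**Lemma 5.1.** *Let $\xi(x,y)$ take values in a separable Hilbert space, with $\|\xi\|\le b$ almost surely and $P\|\xi\|^2\le\sigma^2$, where $\sigma>0$. If $\ell>0$ and $4b^2\ell\le m\sigma^2$, then with probability at least $1-e^{-\ell}$,*

$$\|(P_{\mathbf z}-P)\xi\|\le\frac{\sigma(1+2\sqrt\ell)}{\sqrt m}.$$

**Proof.** Let $\xi_i=\xi(x_i,y_i)$ and $W=\|\sum_i\xi_i-mP\xi\|$. By independence, $\mathbb EW\le(\mathbb EW^2)^{1/2}\le\sigma\sqrt m$.

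Write $\mathbb E_i$ for expectation given the first $i$ examples. Then $W-\mathbb EW=\sum_id_i$, where $d_i=\mathbb E_iW-\mathbb E_{i-1}W$. The variable $W_i=\|\sum_{j\ne i}\xi_j-mP\xi\|$ does not involve the $i$th example, so

$$d_i=u_i-\mathbb E_{i-1}u_i,\qquad\text{where } u_i=\mathbb E_i(W-W_i).$$

The triangle inequality gives $|u_i|\le\|\xi_i\|$. Hence $|d_i|\le2b$ and $\mathbb E_{i-1}d_i^2\le\sigma^2$.

Take $\lambda=\sqrt{\ell/m}/\sigma$, so that $|\lambda d_i|\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\mathbb E_{i-1}e^{\lambda d_i}\le1+\ell/m$. Successive conditioning gives $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^\ell$. By Markov's inequality, $W-\mathbb EW$ exceeds $2\ell/\lambda=2\sigma\sqrt{m\ell}$ with probability at most $e^{-\ell}$. Dividing by $m$ completes the proof. ∎

### 5.2. A Probabilistic Upper Bound for Sample Error

**Proof of Theorem 2.1.** If $M=0$ both iterations vanish, so assume $M>0$. Write $s=s_t$, $\ell=\log(1/\delta)$, and $\Delta_k=f_k^{\mathbf z}-f_k$. Subtracting (3) from (2),

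$$\Delta_{k+1}=\big(\Delta_k-\gamma_kP_{\mathbf z}[\Delta_k(x)K_x]\big)+\gamma_k(P_{\mathbf z}-P)[(y-f_k(x))K_x].$$

Since $\Delta_0=0$, (5) and the Cauchy–Schwarz inequality give

$$\|\Delta_t\|_K\le\sum_{k<t}\gamma_k\big\|(P_{\mathbf z}-P)[(y-f_k(x))K_x]\big\|_K\le\sqrt s\,\|(P_{\mathbf z}-P)\xi\|,\tag{7}$$

where

$$\xi(x,y)=\big(\sqrt{\gamma_k}\,(y-f_k(x))K_x\big)_{0\le k<t}$$

takes values in the Hilbert sum of $t$ copies of $\mathscr H_K$. The function $\xi$ does not depend on the sample, and almost surely

$$\|\xi(x,y)\|^2\le2\kappa^2\Big(M^2s+\sum_{k<t}\gamma_kf_k(x)^2\Big).$$

By (6), the last sum has mean at most $M^2s$. By (1) and (6), it is everywhere at most $\kappa^2M^2s^2$. Since $\kappa^2s\ge\kappa^2\gamma_0=1$, it follows that

$$P\|\xi\|^2\le\sigma^2:=4\kappa^2M^2s,\qquad\|\xi\|^2\le b^2:=\kappa^2s\,\sigma^2.$$

If $4\kappa^2s\ell\le m$, then Lemma 5.1 applies. Together with (7) it gives, with probability at least $1-\delta$,

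$$\|\Delta_t\|_K\le\frac{2\kappa Ms}{\sqrt m}(1+2\sqrt\ell).$$

If $4\kappa^2s\ell>m$, the same bound holds almost surely, because (6) gives $\|\Delta_t\|_K\le2M\sqrt s\le4\kappa Ms\sqrt{\ell/m}$. ∎

### 5.3. A Deterministic Upper Bound for Approximation Error

**Proof of Theorem 2.2.** Let $\mu_j\in(0,\kappa^2]$ be the nonzero eigenvalues of $L_K$ on $\mathscr L^2_{\rho_X}$, with orthonormal eigenfunctions $\varphi_j=\mu_j^{-1}L_K\varphi_j\in\mathscr H_K$. The reproducing property gives $\mu_j\langle\varphi_j,f\rangle_K=\langle\varphi_j,f\rangle_\rho$ for $f\in\mathscr H_K$. Hence the functions $\sqrt{\mu_j}\varphi_j$ are orthonormal in $\mathscr H_K$, and orthogonal to every element that vanishes almost everywhere.

By hypothesis, $f_\rho=\sum_ja_j\mu_j^r\varphi_j$ with $\sum_ja_j^2\le R^2$. For $r>\frac12$ this series also converges in $\mathscr H_K$, to the representative of least norm. By (3), $f_\rho-f_{k+1}=(I-\gamma_kL_K)(f_\rho-f_k)$, so

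$$f_\rho-f_t=\sum_ja_j\mu_j^r\prod_{k<t}(1-\gamma_k\mu_j)\,\varphi_j.$$

This holds in $\mathscr L^2_{\rho_X}$, and also in $\mathscr H_K$ when $r>\frac12$. For $p>0$ and $0<\mu\le\kappa^2$,

$$0\le\mu^p\prod_{k<t}(1-\gamma_k\mu)\le\mu^pe^{-s_t\mu}\le\Big(\frac p{es_t}\Big)^p,$$

since $\mu^pe^{-s_t\mu}$ is largest at $\mu=p/s_t$. Parseval's identity now gives the first bound with $p=r$, and the second with $p=r-\frac12$. ∎

## 6. Conclusion and Open Problems

Both parts of the theorem of YRC follow from one sample error bound, of order $s_t/\sqrt m$ in $\mathscr H_K$. The mean square rate $m^{-r/(2r+2)}$ is what this bound gives through the crude inequality $\|f\|_\rho\le\kappa\|f\|_K$. We do not know whether the sharper rate $m^{-r/(2r+1)}$ of Lin, Rudi, Rosasco, and Cevher (2020) has an equally short proof, valid for all $r>0$, that avoids concentration of operators.
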